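# An Approximation Scheme for the Generalized Hop-Constrained Minimum Spanning Tree Problem in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized hop-constrained minimum spanning tree problem (GHMSTP) asks for a cheapest tree that contains exactly one node of each cluster and reaches every selected node from the root within $H$ edges. We give a randomized polynomial-time approximation scheme under two assumptions. First, the costs form a metric of bounded doubling dimension. Second, every ball of radius $r$ meets a bounded number of clusters of diameter larger than $r$. The hop limit is part of the input and is never violated. Clusters may have arbitrary cardinalities and widely different diameters. Neither assumption can be dropped, already for $H=2$, unless NP $\subseteq$ BPP.

**Keywords.** Approximation scheme, Generalized network design, Hop-constraints, Doubling metric, Dynamic programming

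## 1 Introduction

In a generalized network design problem, the nodes of a graph are grouped into clusters and a solution connects one representative of each cluster. A typical application is a backbone that joins local networks through one gateway each. If the backbone is a tree, one obtains the generalized minimum spanning tree problem (GMSTP) [18]. Bounding the number of links between a central node and all other nodes leads to the hop-constrained minimum spanning tree problem (HMSTP), which is usually solved on layered graphs [13]. Leitner [17] combined the two problems, developed layered graph formulations, and tested them on Euclidean instances with grid and geographical clustering. This article asks how well such instances can be solved in polynomial time.

For the metric HMSTP, Althaus et al. [2] obtain a logarithmic ratio, and Kantor and Peleg [15] a ratio that is exponential in the hop limit. Laue and Matijević [16] give an approximation scheme for points in the plane and a constant hop limit. For doubling metrics, Böhm et al. [7] compute a near-optimal tree in quasi-polynomial time, but may exceed the hop limit by one.

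For the GMSTP with planar grid clustering, Feremans et al. [11] give an approximation scheme when the occupied grid squares are connected and sufficiently dense. Bhattacharya et al. [5] obtain the ratio $1+4\sqrt2+\varepsilon$ without this restriction. Bishnu et al. [6] give a scheme for clusters formed by the endpoints of unit grid segments. For tours without hop constraints, Chan and Jiang [8] handle fat, weakly disjoint regions in doubling metrics.

The *Generalized Hop-Constrained Minimum Spanning Tree Problem (GHMSTP)* is defined as follows. We are given a complete graph on a set $V$ of $n$ nodes, rational edge costs $c$, a partition of $V$ into clusters $V_1,\dots,V_K$, and a hop limit $H\ge1$. We may assume $H\le n$. A solution is a tree with exactly one node from each cluster, rooted at its node in $V_1$, and of depth at most $H$. The minimum cost of a solution is OPT. We make two assumptions.

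- **(A1)** The costs form a metric of *doubling dimension* at most $d$: every ball is covered by $2^d$ balls of half its radius.
- **(A2)** The clusters have *density* at most $\kappa$: every ball of radius $r$ meets at most $\kappa$ clusters of diameter larger than $r$.

Condition (A2) is the low-density condition of computational geometry [20]. It holds with constant $\kappa$ in each of the following cases.

- All clusters are singletons. This is the HMSTP.
- The nodes lie in a Euclidean space of fixed dimension, and the clusters lie in disjoint convex regions. Each region contains a ball whose radius is a fixed fraction of the region's diameter. Then (A2) follows by comparing volumes. Examples are square grids and disjoint disks of arbitrary sizes.
- The clusters are geographical [12]: seeds are chosen by farthest-first traversal and each node joins a nearest seed. For some $R$, the seeds are at least $R$ apart and each node is within $R$ of its seed, so (A2) follows from (A1).

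Irrational distances can be rounded up to multiples of a sufficiently small unit.

**Theorem 1.1.** *For all fixed $d,\kappa\ge1$ and $\varepsilon>0$, there is a randomized polynomial-time algorithm for the GHMSTP under (A1) and (A2) that always returns a feasible solution and whose expected cost is at most $(1+\varepsilon)\,\mathrm{OPT}$. The hop limit is part of the input.*

**Scientific contribution** We are not aware of an earlier approximation scheme even for two special cases: the HMSTP in doubling metrics, and the GMSTP with clusters in disjoint disks of different sizes. A dynamic program needs $\Theta(\log n)$ bits to record one node and its depth. It can therefore record only constantly many nodes per subproblem, and the rerouting that achieves this must not increase any depth. The article provides:

a) a random decomposition whose complicated boundaries are cheap in total (Sections 2 and 3);

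b) a depth-preserving rerouting after which the arcs crossing any part have constantly many tails (Section 4);

c) the algorithm (Section 5), and the necessity of both assumptions (Section 6).

Several ideas come from earlier work. Patching along a random decomposition is due to Arora [3], and ball carving for doubling metrics to Talwar [19]. Separating sparse from dense regions is due to Bartal et al. [4], and repairing badly cut objects at constant-factor cost is used by Cohen-Addad et al. [9]. Lemma 3.1 is a multiscale estimate in the spirit of Jones [14], proved by a replacement argument similar to that of [4].

**Notation** A *scale* is a power of two, at least 1 unless stated otherwise. Logarithms are binary, and $O(\cdot)$ hides constants that depend only on $d$. An *$r$-net* of a set is a maximal subset with pairwise distances larger than $r$. We frequently use two consequences of (A1) and (A2). A set of diameter $R$

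$$\text{has $r$-nets of size }O((1+R/r)^d)\text{ and meets }O(\kappa(1+R/r)^d)\text{ clusters of diameter}>r. \tag{1}$$

As in layered graph models, $v_g$ denotes the copy of node $v$ on layer $g$. A *layered tree* places its root on layer 0. It gives each of its other nodes a layer in $\{1,\dots,H\}$ and a parent on a smaller layer, so its depth is at most $H$. Arcs lead from the parent, their *tail*, to the child, their *head*. An arc *crosses* a set if exactly one of its ends lies in the set.

## 2 Hierarchical Decomposition

We first simplify the instance. We try every root $o\in V_1$, and every edge cost $\Delta$ as a guess for the largest edge cost in an optimal solution. We delete the other nodes of $V_1$ and all nodes farther than $n\Delta$ from $o$. The guess is discarded if a cluster becomes empty. Every cluster of diameter at most $\varepsilon\Delta/n$ is then reduced to one of its nodes.

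For the right guess, this raises the optimum by at most $2\varepsilon\Delta$, hence by a factor of at most $1+2\varepsilon$. Finally, we rescale so that all distances exceed 1. The bounds (1) remain valid, and the diameters of the non-singleton clusters span $O(\log(n/\varepsilon))$ scales. Through Section 4, OPT refers to the simplified instance.

Let $M$ be a power of two that exceeds a sufficiently large constant depending on $d$.

**Sites** Let $U_\sigma$ be the union of the clusters of diameter at most $\sigma$. Fix a $\sigma$-net of $U_\sigma$ and call its points the *sites* of scale $\sigma$. Sites of different scales are regarded as distinct. A site $z$ has scale $\sigma_z$, and its *ball* $B_z$ consists of all nodes within distance $8\sigma_z$ of $z$. Since $U_\sigma$ grows with $\sigma$,

$$\text{for every scale $\sigma'>\sigma_z$, the ball $B_z$ lies in the ball of a site of scale $\sigma'$.} \tag{2}$$

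**Cells** We construct a tree of *cells* from the top down. A cell $C$ has a scale $\rho_C$ and diameter at most $\rho_C$. The top cell is $V$, with the smallest possible scale. At larger scales, $V$ is regarded as the only cell. Cells of scale 1 are singletons.

To split a cell $C$ of scale $\rho\ge2$, take a $\rho/8$-net $x_1,x_2,\dots$ of $C$. It has at most $m=O(1)$ points. Choose a radius $\xi\in[\rho/8,\rho/4]$ and assign each node of $C$ to the first $x_j$ within distance $\xi$. The nonempty classes are the children of $C$ and have scale $\rho/2$. For uniform $\xi$, a set of diameter $\delta$ meets two children with probability at most

$$8m\delta/\rho. \tag{3}$$

We say that $C$ *cuts* a site $z$ if $\sigma_z\le\rho_C/M$ and $B_z$ meets two children of $C$. Let $b_C(\sigma)$ be the number of sites of scale $\sigma$ cut by $C$. Let $q=O(1)$ be the constant of Lemma 3.2. The *threshold* $\tau(C)$ is the largest scale $\sigma$ such that

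- $b_C(\sigma)>q$, or
- some site of scale $\sigma$ is cut both by $C$ and by a proper ancestor of $C$.

If there is no such scale, $\tau(C)=0$. The *price* of $C$ and the total price are

$$\pi(C)=\sum_{\sigma\le\tau(C)}\sigma\, b_C(\sigma),\qquad \Pi=\sum_C\pi(C).$$

Once the ancestors of $C$ have been split, $\pi(C)$ is a step function of $\xi$ with $O(n)$ steps. We take a subset of $[\rho/8,\rho/4]$ of half its length on which the price is smallest, and draw $\xi$ uniformly from this subset. The whole construction takes polynomial time.

**Lemma 2.1.** *The expected number of cells of scale $\rho$ that meet a fixed set of diameter $\delta$ is at most $\exp(O(\delta/\rho))$.*

*Proof.* Condition on all splits above scale $\rho'$. By (3), a cell of scale $\rho'$ splits the set with probability at most $16m\delta/\rho'$, and into at most $m$ parts. The expected number of parts therefore grows by a factor $1+O(\delta/\rho')$. Multiply over all $\rho'>\rho$. □

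Let $k(z)$ be the number of cells that cut $z$. The site $z$ is *marked* if it is cut by a cell $C$ with $\tau(C)\ge\sigma_z$.

**Lemma 2.2.** *The following statements hold.*

*(i) Every site with $k(z)\ge2$ is marked, and $\sum_{z\text{ marked}}\sigma_zk(z)\le2\Pi$.*

*(ii) The ball $B_z$ meets at most $1+(m-1)k(z)$ cells of scale $M\sigma_z/2$, and hence at most that many of scale $M\sigma_z$.*

*(iii) Let $D$ be a cell of scale $\rho$. Consider the proper ancestors of $D$ that cut a site of scale at most $\rho/M$ whose ball meets $D$. At most $\log M$ of them have threshold less than $\rho$.*

*Proof.* (i) If $k(z)\ge1$, the lowest cell containing $B_z$ cuts $z$. It is a proper ancestor of all other cells that cut $z$, so these have threshold at least $\sigma_z$. Thus a marked site is counted in at least $\max\{1,k(z)-1\}\ge k(z)/2$ prices.

(ii) Each cell of scale at least $M\sigma_z$ that splits $B_z$ cuts $z$, and it adds at most $m-1$ parts.

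(iii) Take one of the sites in question and a site $z$ of scale $\rho$ within distance $\rho$ of it. The balls of all sites in question lie within $2\rho+24\rho/M$ of $z$, hence in $B_z$. So every ancestor in question of scale at least $M\rho$ cuts $z$, and all but the highest of these have threshold at least $\rho$. At most $\log M-1$ proper ancestors have scale below $M\rho$. □

The main property of the decomposition is proved in the next section.

**Theorem 2.3.** $\mathbb E[\Pi]=O\!\left(\frac{\log M}{M}\right)\mathrm{OPT}$.

## 3 Price Analysis

Fix an optimal solution, with node set $P$. It is used only in the analysis. For all powers of two $\sigma$, including those below 1, choose $\sigma$-nets $P_\sigma$ of $P$ with $P_{2\sigma}\subseteq P_\sigma$. Link each point of $P_\sigma$ to a nearest point of $P_{2\sigma}$. The points of $P$ whose links lead to $a\in P_\sigma$ form the *block* of scale $\sigma$ with center $a$. The blocks are nested, and each lies within $2\sigma$ of its center.

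Let $\Gamma_\sigma$ be a cheapest tree whose node set lies between $P_\sigma$ and $P$, and let $L_\sigma$ be its cost. Then $L_\sigma$ is nonincreasing in $\sigma$ and at most OPT. For a block $A$ of scale $\rho\ge4\sigma$, put

$$\omega_\sigma(A)=\sum_{e\in\Gamma_\sigma:\ e\text{ has an end in }A}\min\{c_e,\rho\}.$$

Call $A$ *$\sigma$-dense* if $\omega_\sigma(A)>q_0\rho$, for a constant $q_0\ge1$ chosen below. Let $W(\sigma,\rho)$ be the sum of $\omega_\sigma(A)$ over the $\sigma$-dense blocks of scale $\rho$.

**Lemma 3.1.** *For a suitable $q_0=O(1)$ and every power of two $t\ge4$,*

$$\sum_{\rho\ge t}W(\rho/t,\rho)=O(\log t)\,\mathrm{OPT}.$$

*Proof.* Fix $\sigma=\rho/t$ and write $W=W(\sigma,\rho)$. Let $\Lambda_\rho$ be the number of edges of $\Gamma_\sigma$ longer than $\rho$. We claim that

$$W\le4(L_\sigma-L_\rho+\rho\Lambda_\rho). \tag{4}$$

Delete from $\Gamma_\sigma$ every edge of length at most $\rho$ that has an end in a dense block. This saves at least $W/2-\rho\Lambda_\rho$. If no edge is deleted, (4) follows. Otherwise call a remaining component *large* if its cost exceeds $\rho$, and discard the other components.

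Let $\eta\le1$ be a small power of two. For the center $a$ of each dense block, add a star from $a$ to all points of $P_{\eta\rho}$ within distance $8\rho$. Join every large component that has a node within $3\rho$ of $a$ to this star, by an edge of length at most $\eta\rho$.

Both ends of a deleted edge lie within $3\rho$ of the center of a dense block. Consider two deleted edges that touch the same component. If the component is large, it connects the two corresponding stars. Otherwise the two centers are at most $7\rho$ apart, so each lies on the star of the other. A point of $P_\rho$ in a discarded component lies on one of these stars as well. Hence the new graph has a connected subgraph containing $P_\rho$, and it costs at least $L_\rho$.

There are at most $W/(q_0\rho)$ dense blocks, so the stars cost $O(\eta^{-d}W/q_0)$. Next consider a large component joined to the star of $a$. Its edges with an end within $4\rho$ of $a$ satisfy $\sum\min\{c_e,\rho\}\ge\rho$. The number of such components is therefore at most $\frac1\rho\sum\omega_\sigma(A')$, summed over the $O(1)$ blocks $A'$ of scale $\rho$ with center within $6\rho$ of $a$.

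Now sum over $a$. Each dense block $A'$ occurs $O(1)$ times, and each other block has $\omega_\sigma(A')\le q_0\rho$. So there are $O(W/\rho)$ joining edges, with a constant independent of $q_0$ and $\eta$. Altogether,

$$L_\rho\le L_\sigma-W/2+\rho\Lambda_\rho+O(\eta)W+O(\eta^{-d}/q_0)W.$$

Choosing first $\eta$ and then $q_0$ gives (4).

The differences $L_{\rho/t}-L_\rho$ telescope to at most $\log t\cdot\mathrm{OPT}$. To bound the remaining terms, note that $\Gamma_\sigma$ is a minimum spanning tree of its node set. If two of its nodes are connected in $P$ by steps of length at most $\rho/2$, then they are connected through $P_\sigma$ by steps of length at most $\rho/2+2\sigma\le\rho$. Thus $\Lambda_\rho$ is at most the number of edges longer than $\rho/2$ in a minimum spanning tree of $P$. It follows that $\sum_\rho\rho\Lambda_\rho\le4\,\mathrm{OPT}$. □

Let $C$ be a cell of scale $\rho$. Its *neighbors* are the $O(1)$ blocks of scale $\rho$ that have a point within $2\rho$ of $C$. Define

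$$e(C)=\sum_{\sigma\le\rho/M}\frac\sigma\rho\sum_{A\text{ a $\sigma$-dense neighbor of }C}\omega_\sigma(A).$$

Put $c_0=1/(1024m)$. Call $C$ *crowded* if more than $c_0M$ sites of scale $\rho/M$ have a ball that meets $C$ and are cut by a proper ancestor of $C$.

**Lemma 3.2.** *For a suitable $q=O(1)$, independent of $M$, every cell $C$ satisfies $\pi(C)\le O(e(C))$ if it is not crowded, and $\pi(C)\le O(e(C))+2q\rho_C/M$ in any case.*

*Proof.* We show that the bound holds for more than half of all radii $\xi$. It then holds for the chosen radius. So let $\xi$ be uniform, and write $\rho=\rho_C$. Let $\sigma^*$ be the largest scale at most $\rho/M$ for which $C$ has a $\sigma^*$-dense neighbor, or 0 if there is none. Note that $e(C)\ge\sigma^*$.

Every site of scale $\sigma$ lies within $\sigma$ of the selected node of its cluster, hence within $2\sigma$ of a point $p\in P_\sigma$. Each $p$ accounts for $O(1)$ sites.

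Let $\sigma_0\le\sigma\le\rho/M$, and view the edges of $\Gamma_{\sigma_0}$ as line segments. The parts of $\Gamma_{\sigma_0}$ within tree distance $\sigma/2$ of the points $p\in P_\sigma$ are disjoint. Each has length at least $\sigma/2$, unless $|P_\sigma|=1$. Let $\Gamma'$ be the union of these parts over all $\sigma\in[\sigma_0,\rho/M]$ and all $p\in P_\sigma$ within $10\sigma$ of $C$. Then

$$\operatorname{length}(\Gamma')\le2\sum_{A\text{ a neighbor of }C}\omega_{\sigma_0}(A). \tag{5}$$

We identify three events, each of which fails with probability at most $1/8$.

*(a) $b_C(\sigma)\le q$ for all $\sigma^*<\sigma\le\rho/M$.* Take $\sigma_0=\max\{1,2\sigma^*\}$, and assume $\sigma_0\le\rho/M$, since otherwise there is nothing to prove. By (5), $\Gamma'$ has length $O(\rho)$. Extend $c(x_j,\cdot)$ linearly along the edges, which gives a 1-Lipschitz function. Let $\nu_j$ be the image of the length measure of $\Gamma'$ under this function.

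If $C$ cuts a site of scale $\sigma$, the corresponding point $p$ satisfies $|c(x_j,p)-\xi|\le10\sigma$ for some $j$. Therefore

$$b_C(\sigma)=O\Big(1+\frac1\sigma\sum_j\nu_j\big([\xi-11\sigma,\xi+11\sigma]\big)\Big).$$

The Hardy–Littlewood maximal inequality states that, for a finite measure $\nu$ on $\mathbb R$, the points $\xi$ with $\nu([\xi-s,\xi+s])>\theta s$ for some $s>0$ form a set of length at most $6\nu(\mathbb R)/\theta$. Apply it to each $\nu_j$ with a large constant $\theta$. This determines $q$.

*(b) $\sum_{\sigma\le\sigma^*}\sigma b_C(\sigma)=O(e(C))$.* Apply (5) with $\sigma_0=\sigma$. It shows that the balls of $O(1+\sum_A\omega_\sigma(A)/\sigma)$ sites of scale $\sigma$ meet $C$, where $A$ ranges over the neighbors. By (3), each of these sites is cut with probability $O(\sigma/\rho)$. The neighbors that are not dense have total weight $O(\rho)$. So the sum has expectation $O(e(C)+\sigma^*)=O(e(C))$, and Markov's inequality applies.

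*(c) If $C$ is not crowded, it cuts no site that a proper ancestor also cuts.* By (2), it suffices to consider sites of scale $\rho/M$. At most $c_0M$ of them are relevant, and each is cut with probability at most $128m/M$.

Suppose all three events occur. If $C$ is not crowded, then $\tau(C)\le\sigma^*$ and (b) bounds the price. In any case, the scales above $\sigma^*$ contribute at most $2q\rho/M$ by (a). □

*Proof of Theorem 2.3.* Let $C$ be a crowded cell of scale $\rho$, and consider the sites that make it crowded. An unmarked one is cut by a proper ancestor of threshold less than $\rho/M$. By Lemma 2.2(iii), there are at most $\log M$ such ancestors, and each cuts at most $q$ sites of scale $\rho/M$. Since $M$ is large, at least $c_0M/2$ of the sites are marked.

Distribute the amount $\rho/M$ evenly among these marked sites. By Lemma 2.2(ii), a marked site $z$ receives a share from at most $mk(z)$ cells. Lemma 2.2(i) now gives

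$$\sum_{C\text{ crowded}}\frac{\rho_C}M\le\frac{2m}{c_0M}\sum_{z\text{ marked}}\sigma_zk(z)=O(\Pi/M).$$

By Lemma 3.2, $\Pi\le O(\sum_Ce(C))+O(\Pi/M)$. For large $M$ this gives $\Pi=O(\sum_Ce(C))$.

The blocks and their weights do not depend on the random choices. By Lemma 2.1, each block is a neighbor of $O(1)$ cells in expectation. Lemma 3.1 thus bounds $\mathbb E[\sum_Ce(C)]$ by

$$\sum_{t=M,2M,4M,\dots}O\Big(\frac{\log t}t\Big)\mathrm{OPT}=O\Big(\frac{\log M}M\Big)\mathrm{OPT}.\qquad\square$$

## 4 Layered Trees with Small Interfaces

Before the radii are drawn, fix an *anchor* $a_i\in V_i$ for each non-singleton cluster. Also fix a site $z_i$ within $\sigma$ of $a_i$, where $\sigma=\sigma_{z_i}$ is the smallest scale that is at least the diameter of $V_i$. The cluster is *pinned* if $z_i$ is marked. The nodes of a pinned cluster other than its anchor are called *spare*.

**Lemma 4.1.** *The following statements hold.*

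*(i) Each cluster is pinned with probability $O(1/M)$.*

*(ii) The diameters of the pinned clusters sum to $O(\kappa\Pi)$.*

*(iii) For every cell $D$, at most $O(\kappa M^d+\kappa\log M\log(n/\varepsilon))$ unpinned clusters have nodes both inside and outside $D$.*

*Proof.* If $z$ is marked, then $B_z$ meets two cells of scale $M\sigma_z/2$. So (i) follows from Lemma 2.1. By (1), each site equals $z_i$ for $O(\kappa)$ clusters, which gives (ii).

For (iii), the bound (1) shows that $O(\kappa M^d)$ clusters meeting $D$ have $\sigma_{z_i}>\rho_D/M$. For each of the other clusters in question, $z_i$ is cut by a proper ancestor of $D$. This ancestor has threshold less than $\sigma_{z_i}$, because $z_i$ is unmarked. By Lemma 2.2(iii), there are at most $\log M$ such ancestors. Each accounts for at most $q$ sites on each of the $O(\log(n/\varepsilon))$ relevant scales. □

A layered tree rooted at $o$ is *admissible* if it contains exactly one node of each unpinned cluster and the anchor of each pinned cluster. It may also contain spare nodes. We define the *penalized cost* $\tilde c(u,v)$ of an arc as $2c(u,v)$ if its tail $u$ is spare, and as $c(u,v)$ otherwise.

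**Theorem 4.2.** *For every outcome of the decomposition, there is an admissible layered tree in which the arcs crossing any one cell have $O(\kappa M^{3d})$ distinct tails. These trees can be chosen so that their expected penalized cost is at most $\left(1+O\left(\kappa\frac{\log M}M\right)\right)\mathrm{OPT}$.*

The rest of this section proves the theorem. The construction is not part of the algorithm.

### 4.1 Leaders and Peaks

For $v\in P$, let $h(v)$ be its depth in the optimal solution and $\delta(v)$ the diameter of its cluster. For $v\ne o$, let $p(v)$ be its parent and $\ell(v)=c(v,p(v))$. By optimality, no node of smaller depth is closer to $v$ than $\ell(v)$.

Fix an order on $V$. The *leader* of a block is its first node of minimum depth. Let $\operatorname{lead}_\sigma(v)$ be the leader of the block of scale $\sigma$ that contains $v$. It lies within $4\sigma$ of $v$ and has depth at most $h(v)$. A leader also leads every smaller block that contains it. Hence

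$$\text{a set of diameter $R$ contains $O((1+R/\sigma)^d)$ leaders of blocks of scale at least $\sigma$.} \tag{6}$$

For decreasing scales $\sigma$, choose a $\sigma$-net $S_\sigma\supseteq S_{2\sigma}$ of $\{v\in P\setminus\{o\}:\ell(v)>\sigma\}$. Its elements are called *peaks*. For $u\in P\setminus\{o\}$, let $R(u)$ be the largest scale $\sigma$ with $u\in S_\sigma$. Then $R(u)<\ell(u)$. Moreover,

$$\text{if $\ell(w)>\sigma$, there is a peak $u\in S_\sigma$ with $c(u,w)\le\sigma$ and $h(u)=h(w)$.} \tag{7}$$

Indeed, if the two depths differed, the deeper node would have $\ell\le\sigma$.

### 4.2 Rerouting

Let $P^+$ consist of $P$ and the anchors of the pinned clusters. The *first node* of a cell is its first node in $P^+$. We build a graph on layered copies of the nodes of $P^+$, and a node may have several copies.

A *request* asks for a parent of a copy $x_g$, called its head. It has a *witness* $w\in P$ with $h(w)<g$, and a *size* $s$. The size is a scale such that

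$$c(x,w)\le s\qquad\text{and}\qquad c(x,U_s)\le s. \tag{8}$$

To *grant* the request is to add the arc from $w_{h(w)}$ to $x_g$. There are three kinds of *initial* requests. For each of them, (8) follows from the triangle inequality.

1. **Ordinary requests.** Each $v\in P\setminus\{o\}$ has a request with head $v_{h(v)}$. Its size is the smallest scale at least $2(\ell(v)+\delta(v))$. Its witness is $\operatorname{lead}_\sigma(p(v))$, where $\sigma$ is the largest power of two at most $\ell(v)/M$.

2. **Anchor requests.** Each spare node $v\in P$ gives a request whose head is the anchor of its cluster, on layer $h(v)$. Its size $s$ is as in item 1, and its witness is $\operatorname{lead}_{s/16}(p(v))$.

3. **Duplicate requests.** Let $u\in P\setminus\{o\}$ satisfy $c(u,U_{R(u)})\le4R(u)$. Let $Q$ be a cell of scale $MR(u)$ with $u\notin Q$ and $\gamma:=c(u,Q\cap P^+)\le6R(u)$. Take a node of $Q\cap P^+$ nearest to $u$, and the cell of largest scale at most $\gamma$ that contains this node. The first node $y$ of that cell is the *duplicate* of $u$ in $Q$. It satisfies $y\in Q$ and $c(u,y)\le2\gamma$. The request has head $y_{h(u)}$. Its size $s$ is the smallest scale at least $32\ell(u)$, and its witness is $\operatorname{lead}_{s/16}(p(u))$.

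A request of size $s$ is *bad* if its head and witness lie in different children of a cell of scale at least $Ms$. This cell is its *separator*. The *site of the request* is a site of scale $s$ nearest to the head. By (8), this site is within $2s$ of the head and within $3s$ of the witness. So the separator of a bad request cuts its site.

Let $\tau^*(C)$ be the largest scale $\sigma$ such that $C$ cuts a marked site of scale $\sigma$ or is the separator of a bad initial request of size $\sigma$. If there is no such scale, let $\tau^*(C)=0$. Then $\tau^*(C)\ge\tau(C)$. Lemma 2.2(i) implies:

$$\text{if one cell that cuts $z$ has $\tau^*\ge\sigma_z$, then all cells that cut $z$ do.} \tag{9}$$

We process the requests by increasing size. A bad request of size $s$ with separator $C$ is *merged* if $s\le\tau^*(C)$. All other requests are granted. In particular, every bad initial request is merged.

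Merged requests are handled in *groups*. A group consists of all merged requests that have the same size $\sigma$, the same site $z$, and their heads in the same cell of scale $M\sigma$. Let $w$ be a witness of minimum depth in the group. All heads of the group lie on layers greater than $h(w)$. There are three cases.

- **$w=o$.** Attach all heads to $o_0$.

- **$\ell(w)\le\sigma$.** The *hub* $y$ is the first node of a cell of scale $\sigma$ that contains one of the heads. Attach all heads to $y_{h(w)}$. Create a new request with head $y_{h(w)}$, witness $\operatorname{lead}_\sigma(p(w))$, and size $16\sigma$. Its head is within $3\sigma$ of $z$ and its witness is within $8\sigma$ of $z$. So both lie in $B_z$, and (8) holds.

- **$\ell(w)>\sigma$.** Take the peak $u$ given by (7). It is within $4\sigma$ of $z$ and within $6\sigma$ of every head, and $R(u)\ge\sigma$. For each head, consider the cell $Q$ of scale $MR(u)$ that contains it. If $u\in Q$, attach the head to $u_{h(u)}$. Otherwise attach it to the duplicate of $u$ in $Q$, on layer $h(u)$. This duplicate exists and is within $12\sigma$ of $u$.

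Every arc added for a group has length at most $18\sigma$. Every copy used, except $o_0$, is the head of a request and so receives an arc from a smaller layer. For each node of $P^+$, keep its lowest copy and one arc entering that copy. The result is an admissible layered tree $T'$.

We give each arc a *charge*, which is at least its penalized cost.

- The granted ordinary request of $v$ has charge $(1+4/M)\ell(v)$, doubled if its witness is spare.
- Any other granted request of size $s$ has charge $2s$.
- The arc that serves a merged request of size $s$ has charge $36s$.

**Lemma 4.3.** *The expected total charge is at most $\left(1+O\left(\kappa\frac{\log M}M\right)\right)\mathrm{OPT}$.*

*Proof.* Let $Y$ be the total size of the bad ordinary requests, the anchor requests, and the duplicate requests.

The ordinary request of $v$ does not depend on the random choices, and its head and witness are at most $2\ell(v)$ apart. If its size is $s$, Lemma 2.1 shows that it is bad with probability $O(\ell(v)/(Ms))$. By the same lemma, each node $u$ has $O(1/M)$ duplicates in expectation, and their requests have size $O(\ell(u))$. Lemma 4.1(i) and (ii) bound the anchor requests. Thus

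$$\mathbb E[Y]=O(\mathrm{OPT}/M+\kappa\,\mathbb E[\Pi]).$$

By Lemma 2.2(i), $\sum_C\tau^*(C)\le2\Pi+Y$. Let $G$ be the sum of the scales $\sigma$ of all groups. By Lemma 2.2(ii), a site $z$ has at most $mk(z)$ groups. If it has any, then by (9) every cell that cuts it has $\tau^*\ge\sigma_z$. Since $b_C(\sigma)\le q$ for $\sigma>\tau(C)$, we obtain

$$G\le m\sum_C\sum_{\sigma\le\tau^*(C)}\sigma b_C(\sigma)\le m\Big(\Pi+2q\sum_C\tau^*(C)\Big)=O(\Pi+Y).$$

The requests created by groups have total size at most $16G$. So all arcs other than granted ordinary requests have total charge $O(Y+G)$. By Lemma 4.1(i), the granted ordinary requests have expected total charge at most $(1+O(1/M))\mathrm{OPT}$. Theorem 2.3 completes the proof. □

### 4.3 Counting Tails

**Lemma 4.4.** *Every cell is the separator of $O(1)$ granted bad requests.*

*Proof.* Consider such a request, with separator $C$. It is not initial, so it was created by a group with some scale $\sigma$ and site $z$, and it has size $16\sigma$. Its head and witness lie in $B_z$, so $C$ cuts $z$. By (9), $\tau^*(C)\ge\sigma$. Since the request is granted, $\tau^*(C)<16\sigma$.

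Put $\sigma'=2\tau^*(C)$. Then $\sigma<\sigma'\le16\sigma\le\rho_C/M$. By (2), $B_z$ lies in the ball of a site $z'$ of scale $\sigma'$, and $C$ cuts $z'$. As $\sigma'>\tau^*(C)\ge\tau(C)$, there are at most $q$ candidates for $z'$, and none of them is marked. In particular, $k(z')=1$.

By Lemma 2.2(ii), $B_{z'}$ meets at most $m$ cells of scale $M\sigma'/2$, hence at most $m^4$ cells of scale $M\sigma$. It also contains only $O(1)$ sites of scale $\sigma$. There are four possible values of $\sigma$. So only $O(1)$ groups can create such a request, and each creates at most one. □

Call an arc *far* for a cell $D$ if it enters $D$ and its charge exceeds $M\rho_D$.

**Lemma 4.5.** *For every cell $D$, the arcs of $T'$ that cross $D$ and are not far have $O(\kappa M^{3d})$ distinct tails.*

*Proof.* Write $\rho=\rho_D$. All tails in question lie within $M\rho$ of $D$. The root counts as one tail. The other arcs are of four types.

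*Granted requests of size $s\le\rho/M$.* Such a request is bad, and its separator is a proper ancestor $C$ of $D$. This ancestor cuts the site of the request, and $\tau(C)\le\tau^*(C)<s$. By Lemmas 2.2(iii) and 4.4, there are $O(\log M)$ such requests.

*Granted requests of size $s>\rho/M$.* Suppose first that this is the ordinary request of a node $v$ with $\ell(v)\le\rho/(8M)$. Then $\delta(v)>\rho/(8M)$, and $v$ is within $\rho$ of $D$. By (1), there are $O(\kappa M^d)$ such nodes. In every other case, the tail leads a block of scale at least $\rho/(16M^2)$. By (6), there are $O(M^{3d})$ such tails.

*Arcs from the hub of a group of scale $\sigma$.* Both ends lie in the group's cell of scale $M\sigma$. This cell is therefore a proper ancestor of $D$, so it is determined by $\sigma$, and $\sigma>\rho/M$. The site of the group is within $3\sigma$ of $D$. Hence there are $O(M^d\log M)$ such groups with $\sigma\le M\rho$. If $\sigma>M\rho$, the arc must leave $D$, since it is not far. Its tail is then the first node of $D$.

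*Arcs from a peak $u$ or from one of its duplicates.* Both ends lie in a cell of scale $MR(u)$, which is a proper ancestor of $D$. So $u$ determines the tail, and $R(u)>\rho/M$. Such peaks are more than $\rho/M$ apart, so $O(M^{2d})$ of them lie within $12M\rho$ of $D$.

If $u$ is farther away, the group has scale $\sigma>M\rho$, so the arc must leave $D$. Its tail is then a duplicate with $\gamma>6M\rho$. This duplicate lies in $D$ and is the first node of a cell of scale larger than $\rho$. It is therefore the first node of $D$. □

*Proof of Theorem 4.2.* It remains to deal with the far arcs. We keep the layers of $T'$ and process the cells by decreasing scale. Let $D$ be a cell of scale $\rho$ that meets $P^+$. Let $f(D)$ be the first among its nodes on the smallest layer. We make two changes.

1. Each far arc whose head $x$ lies on a larger layer than $f(D)$ is replaced by $(f(D),x)$, with charge $2\rho$.
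2. The heads of the remaining far arcs all lie on one layer. Let $(u,x')$ be such an arc of minimum charge $\lambda$. Each other remaining far arc, with head $x$, is replaced by $(u,x)$, with charge $\lambda+2\rho$.

The tree remains admissible, and the charges still bound the penalized costs. At scale $\rho$, a charge grows by at most $2\rho$, and it changes only if it exceeds $M\rho$. So each charge grows by a total factor of at most $1+4/M$.

Step 2 adds no new tail to the arcs leaving any cell. It also adds no new tail to the arcs entering $D$ or an ancestor of $D$. The arcs it creates are far for all descendants of $D$ that they enter.

Step 1 creates crossings only for proper descendants $D'$ of $D$. If the new arc leaves $D'$, its tail is $f(D')$. If it enters $D'$, it is far unless $2\rho\le M\rho_{D'}$, which holds for at most $\log M$ ancestors $D$ of $D'$.

Thus each cell gains at most $1+\log M$ tails beyond those counted in Lemma 4.5, and its far arcs end up with a single tail. Lemma 4.3 gives the cost bound. □

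## 5 Dynamic Programming

We first show that spare nodes can be removed. The argument is the usual factor-two removal of Steiner nodes.

**Lemma 5.1.** *An admissible layered tree can be converted in polynomial time into a feasible GHMSTP solution whose cost is at most the penalized cost of the tree.*

*Proof.* Repeatedly delete spare leaves. Put $t(v)=v$ if $v$ is not spare. For a spare node $v$, put $t(v)=t(x)$, where $x$ is a child that minimizes the tree distance from $v$ to $t(x)$.

For each non-spare node $w$, the nodes $x$ with $t(x)=w$ form a path that ends at $w$. Give $w$ the layer of the top node of this path. If $w\ne o$, let $v$ be the parent of that top node, and attach $w$ to $t(v)$. The node $t(v)$ lies on a smaller layer.

The new edge costs at most the length of the tree path from $v$ to $w$ if $v$ is not spare, and at most twice that length if $v$ is spare. All later arcs of this path have spare tails. So in both cases the new edge costs at most the penalized cost of the path. The paths for different nodes $w$ are arc-disjoint. □

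*Proof of Theorem 1.1.* Construct the decomposition, and let $r=O(\kappa M^{3d})$ be the bound of Theorem 4.2. A *state* is a triple $(D,J,I)$ consisting of

- a cell $D$,
- a set $J$ of unpinned clusters that meet $D$, including all those contained in $D$, and
- a set $I$ of at most $r$ layered nodes.

A *partial solution* for this state selects layered nodes in $D$, with at most one copy of each node. It selects one node from each cluster of $J$, none from the other unpinned clusters, the anchors of pinned clusters that lie in $D$, and any spare nodes. It must select the members of $I$ that lie in $D$. The root lies on layer 0 and no other node does. Every selected node except the root has a parent on a smaller layer. This parent is either selected in $D$ or is a member of $I$ outside $D$.

For a singleton cell, we find the minimum penalized cost of a partial solution by enumeration. For any other cell, the value of $(D,J,I)$ is the minimum total value of states $(D_j,J_j,I_j)$, one for each child $D_j$, such that:

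1. the sets $J_j$ partition $J$;
2. every member of $I$ in $D_j$ belongs to $I_j$;
3. every member of $I_j$ outside $D$ belongs to $I$;
4. every member of $I_j$ in another child $D_{j'}$ belongs to $I_{j'}$.

Under these conditions, partial solutions for the children combine into a partial solution for $D$. So the value of the top state, with $I=\emptyset$, is attained by an admissible layered tree.

Conversely, consider the tree of Theorem 4.2. For each cell, let $J$ consist of the unpinned clusters selected in the cell, and let $I$ consist of the tails of the arcs that cross it. These states satisfy conditions 1–4. So the top value is at most the penalized cost of that tree.

By Lemma 4.1(iii), each cell has $2^{O(\kappa M^d+\kappa\log M\log(n/\varepsilon))}$ choices of $J$. It has $n^{O(r)}$ choices of $I$ and at most $m$ children. The number of cells is polynomial in the input length. For fixed $d$, $\kappa$, $M$ and $\varepsilon$, the running time is therefore polynomial.

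Choose $M$ so large that the factor in Theorem 4.2 is at most $1+\varepsilon$. Apply Lemma 5.1, and return the best solution over all guesses of Section 2. Its expected cost is at most $(1+\varepsilon)(1+2\varepsilon)$ times the optimum of the original instance. Rescaling $\varepsilon$ proves the theorem. □

## 6 Necessity of the Assumptions

Alfandari and Paschos [1] show that the metric HMSTP is MAX SNP-hard for $H=2$. Since singleton clusters satisfy (A2), assumption (A1) cannot be dropped. The next theorem shows the same for (A2).

**Theorem 6.1.** *Unless P = NP, the GHMSTP with arbitrary clusters has no polynomial-time approximation of constant ratio, even for points on a line and $H=2$.*

*Proof.* Suppose the ratio $\alpha$ is achievable, and take a set cover instance with $p$ sets. Place the root, as a singleton cluster, at 0. For every element, create $L=\lceil7\alpha p^2\rceil$ clusters. Each of them has one node for every set $j$ that contains the element. Place the nodes for set $j$ at distinct points of the interval $[p+j-1/(2K),\,p+j]$, where $K$ is the number of clusters.

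Let a minimum cover have $t$ sets. Each of these sets contains an element that no other set of the cover contains. We use a cluster of this element to place a child of the root in the interval of the set. Every other cluster can then be attached within one of these intervals. The total cost is at most $2pt+1\le3pt$.

Now consider a solution of cost at most $3\alpha pt$, and the sets whose intervals contain a child of the root. Each such child costs at least $p$, so there are at most $3\alpha t$ of these sets. If they missed an element, each of its $L$ clusters would pay at least $1/2$, in total more than $3\alpha p^2$. So they form a cover. This approximates set cover within $3\alpha$, which is NP-hard [10]. □

Both statements extend to randomized algorithms under the assumption NP $\not\subseteq$ BPP.

## 7 Conclusions

We showed that the GHMSTP has a randomized polynomial-time approximation scheme for every hop limit, provided that the metric is doubling and the clusters have bounded density. This covers square grid and geographical clustering in the plane, as well as disjoint fat convex regions of arbitrary sizes.

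The exponent of the running time grows quickly with $d$, $\kappa$ and $1/\varepsilon$, so the algorithm is not a practical alternative to branch-and-cut. We leave open whether the scheme can be made deterministic, and whether the exponent can be made independent of $\varepsilon$.
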